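\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsthm,mathtools,amssymb}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\crefname{assumption}{Assumption}{Assumptions}

\begin{document}

\title{Online Learning in Integrated Supply Chains with Linear Demand:\\ Ordering Is Free up to Three Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
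\maketitle

\begin{abstract}
We study a vertically integrated supply chain that repeatedly sets prices and order quantities for $n$ products, faces adversarial costs and demand functions, and observes sales but not demand. We ask whether ordering before demand is known makes learning harder than pricing alone. For linear demand with own-price slopes bounded away from zero, we show that the minimax regret is $T^{\max\{1/2,\,(n-1)/(n+1)\}}$ up to logarithmic factors. Thus the $\sqrt T$ rate of pricing alone survives for three products and fails for four. For smooth nonlinear demand the transition comes one product earlier, and the minimax regret is $T^{\max\{1/2,\,n/(n+2)\}}$, again up to logarithmic factors. Beyond these thresholds, the lower bounds hold even if demand is i.i.d., uncensored, and has a known mean at every price.
\end{abstract}

\section{Introduction}

A price-setting newsvendor makes two decisions before seeing the demand for a perishable good: how much to charge and how much to order \cite{PD99}. If the good could be made to order, expected profit would depend only on the mean demand at each price. Ordering in advance makes it depend on the whole distribution, because sales are the minimum of demand and stock.

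Cesa-Bianchi, Cesari, Osogami, Scarsini, and Wasserkrug \cite[Section~4]{CCOSW22} introduced an adversarial version of this problem as a model of vertical integration. They proved a regret bound of $\tO(T^{2/3})$ and matched it by a reduction from posted-price auctions. In that reduction demand is a step function and the order quantity plays no role. Their result therefore does not tell whether the ordering decision ever adds to the difficulty of learning. The natural place to ask is linear demand, where pricing alone is easy. There, the profit of a make-to-order firm is a quadratic polynomial in the prices, and linear bandit algorithms \cite{BCK12} give regret $\tO(\sqrt T)$ for any number of products.

\paragraph{Our contribution.}
We answer this question for a chain that sells $n$ products with cross-price effects. The adversary may change all intercepts and slopes in every round. The case $n=1$ is the protocol of \cite{CCOSW22}.

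Our main result (\Cref{t:linear}) is that, for linear demand with own-price slopes bounded away from zero, the minimax regret has order $T^{\max\{1/2,(n-1)/(n+1)\}}$, ignoring logarithms. For $n\le3$ ordering is therefore free, although the profit is neither smooth nor concave and the feedback is censored. For $n=4$ the regret rises to $T^{3/5}$.

The third product is free for an economic reason. Learning is slowest when demand often falls very close to the quantity ordered. We show that a linear, or concave, demand function can be close to the \emph{near-optimal} orders only on an $(n-1)$-dimensional set of prices (\Cref{l:transversal}). Without concavity this protection disappears. \Cref{t:smooth} shows that the exponent for smooth demand is $\max\{1/2,n/(n+2)\}$. In the single-product model of \cite{CCOSW22}, this gives regret $\tO(\sqrt T)$ against any sequence of linear, exponential, or logit demand curves with bounded parameters.

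The upper bounds come from minimax duality, so they establish the existence of a strategy without giving an efficient one. We treat $n$ as a constant. For $n\ge3$ and linear demand whose own-price slopes may vanish, our results only place the exponent between those of the two theorems.

\paragraph{Related work.}
Apart from \cite{CCOSW22}, the adversarial results we know concern one of the two decisions. Kleinberg and Leighton \cite{KL03} study prices, and Lugosi et al.~\cite{LMN17} study quantities under censoring.

Joint pricing and ordering has mostly been studied with stochastic demand. For one product with censored demand and inventory carried over, Chen et al.~\cite{CWZ24} obtain regret $\tO(\sqrt T)$ when the reward is concave and $\tO(T^{3/5})$ when it is not. Han et al.~\cite{HDZ26,HLLDZ26} treat contextual versions. Xu et al.~\cite{XWWJ25} obtain $\tO(\sqrt T)$ for several linear demand classes that share one price. They assume uncensored demand and fixed slopes, so that one observation can be translated to every other price. This translation is not available when slopes vary over time. Zhang et al.~\cite{ZWL26} prove a tight $T^{2/3}$ rate for pricing when the inventory is chosen by an adversary rather than by the retailer. We know of no earlier $\tO(\sqrt T)$ bound for joint pricing and ordering against adversarial demand curves, and of no lower bound that separates ordering from pricing under linear demand.

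Our analysis follows the information-theoretic route of \cite{RV16,BDKP15,LS19}, with a one-round inequality of the form used by Foster et al.~\cite{FRSS22} and exploration plans in the spirit of Graves and Lai \cite{GL97}. \Cref{l:convex} is an elementary fixed-dimension version of the exploratory distributions of convex bandits \cite{BE16,L20}. The change of variables that restores concavity is Minty's \cite{M62}. Combining several scales with one-sided feedback appears in \cite{CGGG17}, and \Cref{l:core} uses the determinant argument of linear bandits \cite{DHK08}. The lower bounds exploit the tomographic structure of regression with random coefficients \cite{HKM10}.

\section{The integrated chain and its minimax regret}
\label{s:model}

This section describes the model and states the two theorems.

\paragraph{The protocol.}
An instance consists of costs $c_t\in[0,1]^n$ and demand functions $d_t\colon[0,1]^n\to[0,1]^n$, fixed in advance and hidden from the retailer. In round $t=1,\dots,T$:
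\begin{enumerate}
\item The supplier reveals $c_t$ and sells at cost.
\item The retailer picks a possibly random action $A_t=(P_t,Q_t)\in K\coloneqq[0,1]^n\times[0,1]^n$ of prices and quantities.
\item The retailer observes the sales $\min\{Q_{t,i},d_{t,i}(P_t)\}$ of each product $i\in[n]$.
\end{enumerate}
The profit of an action $a=(p,q)$ and the regret are
\[
\rho(a;c,d)\coloneqq\sum_{i=1}^n\bigl(p_i\min\{q_i,d_i(p)\}-c_iq_i\bigr),
\qquad
R_T\coloneqq\sup_{a\in K}\sum_{t=1}^T\rho(a;c_t,d_t)-\sum_{t=1}^T\E\bigl[\rho(A_t;c_t,d_t)\bigr].
\]
We use two assumptions on each demand function $d=d_t$. The constants $M\ge1$ and $\kappa>0$ are known.

\begin{assumption}
\label{a:smooth}
Each $d_i$ is non-increasing in $p_i$ and satisfies $|\partial^\alpha d_i|\le M^{|\alpha|}(|\alpha|!)^2$ for every multi-index $\alpha$.
\end{assumption}

\begin{assumption}
\label{a:concave}
Each $d_i$ is concave and satisfies $\partial d_i/\partial p_i\le-\kappa$.
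\end{assumption}

\Cref{a:smooth} is Gevrey regularity of order two, which is weaker than analyticity. We call $d$ \emph{linear} if every $d_i$ is affine. A linear demand with own-price slopes at most $-\kappa$ satisfies both assumptions with $M=1$. Cross-price effects may have either sign.

\paragraph{The minimax rates.}
Throughout, $C$ and the constants hidden in asymptotic notation depend only on $n$, $M$, and $\kappa$. The value of $C$ may change from line to line, and $|\cdot|$ is the Euclidean norm.

\begin{theorem}
\label{t:linear}
Under \Cref{a:smooth,a:concave}, for every horizon $T$ there is a strategy that guarantees
\[
R_T=\tO\Bigl(T^{\max\{\frac12,\frac{n-1}{n+1}\}}\Bigr).
\]
Conversely, if $\kappa$ is small enough in terms of $n$, every strategy has $R_T=\Omega\bigl(T^{\max\{\frac12,\frac{n-1}{n+1}\}}\bigr)$ on some sequence of linear demands that satisfy both assumptions.
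\end{theorem}

\begin{theorem}
\label{t:smooth}
Under \Cref{a:smooth} alone, for every horizon $T$ there is a strategy that guarantees
\[
R_T=\tO\Bigl(T^{\max\{\frac12,\frac{n}{n+2}\}}\Bigr).
\]
Conversely, if $M$ is large enough and $\kappa$ is small enough in terms of $n$, every strategy has $R_T=\Omega\bigl(T^{\max\{\frac12,\frac{n}{n+2}\}}\bigr)$ on some sequence of demands that satisfy \Cref{a:smooth} and have own-price slopes at most $-\kappa$.
\end{theorem}

\section{Learning to price and order}
\label{s:upper}

We prove the two upper bounds together. Let $\omega\coloneqq\max\{1,(n-1)/2\}$ if \Cref{a:concave} is in force, and $\omega\coloneqq\max\{1,n/2\}$ otherwise. Both bounds then read $\tO(T^{\omega/(1+\omega)})$. Set
\[
\e\coloneqq T^{-1/(1+\omega)},\qquad \ell\coloneqq\lceil2\log_2(1/\e)\rceil,
\]
and write $x\lesssim y$ for $x\le C\ell^Cy$. We may assume that $\e$ is below any given constant. Let $\cA$ be the uniform grid in $K$ with mesh $1/\lceil\e^{-2}\rceil$.

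\paragraph{From exploration plans to regret.}
A \emph{model} $\nu$ is a finitely supported distribution over pairs $(c,d)$ that satisfy the assumptions in force. Its expected cost, sales, and profit are
\[
c^\nu\coloneqq\E_\nu[c],\qquad S_i^\nu(p,q)\coloneqq\E_\nu\bigl[\min\{q_i,d_i(p)\}\bigr],\qquad G^\nu(p,q)\coloneqq\ip{p}{S^\nu(p,q)}-\ip{c^\nu}{q}.
\]
Given a reference model $\bar\nu$, we denote its quantities by $\bar c,\bar S,\bar G$, and we put $G^\star\coloneqq\max_K\bar G$ and $\gap(a)\coloneqq G^\star-\bar G(a)$. Since profits are $C$-Lipschitz, some $a_0\in\cA$ has $\gap(a_0)\le C\e^2$.

The feedback at an action consists of the cost vector and the sales vector. Let $H_\nu(a)$ be the Hellinger distance between its laws $P$ under $\nu$ and $\bar P$ under $\bar\nu$, normalized so that $H_\nu(a)^2=\sum(\sqrt P-\sqrt{\bar P})^2\le\KL(P\,\|\,\bar P)$. We have $P-\bar P=2\sqrt{\bar P}(\sqrt P-\sqrt{\bar P})+(\sqrt P-\sqrt{\bar P})^2$. By Cauchy--Schwarz, every function $f$ of the feedback at $a$ therefore satisfies
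\begin{equation}
\label{e:hellinger}
\bigl|\E_\nu[f]-\E_{\bar\nu}[f]\bigr|\le2\sqrt{\E_{\bar\nu}[f^2]}\,H_\nu(a)+\|f\|_\infty H_\nu(a)^2 .
\end{equation}

The main step is an inexpensive plan that distinguishes $\bar\nu$ from every model with a noticeably higher optimal profit. One may read $\mu_\gamma(a)$ below as the number of trials of action $a$.

\begin{proposition}
\label{p:plan}
For every reference model $\bar\nu$ and every $\gamma\in[\e,1]$ there is $\mu_\gamma\colon\cA\to[0,\infty)$ such that:
\begin{enumerate}
\item \label{i:cost} $\sum_a\mu_\gamma(a)\bigl(\gap(a)+\gamma\bigr)\lesssim\gamma^{-\omega}$.
\item \label{i:detect} $\sum_a\mu_\gamma(a)H_\nu(a)^2\ge1$ for every model $\nu$ with $\max_KG^\nu\ge G^\star+\gamma$.
\end{enumerate}
\end{proposition}

We also use the following result \cite[Theorem~1]{LS19}. In a partial monitoring game with finitely many actions, bounded losses, and arbitrary sets of outcomes and signals, the minimax regret against an oblivious adversary equals the supremum of the optimal Bayesian regret over finitely supported priors on outcome sequences.

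\begin{proof}[Proof of the upper bounds in \Cref{t:linear,t:smooth}]
Fix $\bar\nu$ and let $\gamma$ range over the $\cO(\ell)$ values in $\{\e,2\e,4\e,\dots\}\cap(0,1]$. By Item~\ref{i:cost} and $\omega\ge1$, the measure $\sum_\gamma\gamma\mu_\gamma$ has mass $\lesssim\e^{-\omega}$, and the integral of $\gap$ against it is $\lesssim\e^{1-\omega}$. Hence there is $W\lesssim\e^{-\omega}$, independent of $\bar\nu$, such that $W^{-1}\sum_\gamma\gamma\mu_\gamma$ has mass at most $1$ and integrates $\gap$ to at most $\e$. Put the missing mass on $a_0$ and call the resulting distribution $\pi(\bar\nu)$. Then $\E_{\pi(\bar\nu)}[\gap]\le2\e$.

For any model $\nu$, the excess $x\coloneqq\max_KG^\nu-G^\star$ is at most $n$. If $x\ge\e$, one of the values of $\gamma$ lies in $[x/(2n),x]$, and Item~\ref{i:detect} gives $\E_{\pi(\bar\nu)}[H_\nu^2]\ge x/(2nW)$. In all cases,
\begin{equation}
\label{e:one-round}
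\max_KG^\nu-\E_{\pi(\bar\nu)}[\bar G]\le3\e+2nW\,\E_{\pi(\bar\nu)}[H_\nu^2].
\end{equation}

Now restrict the retailer to $\cA$, and let it see $c_t$ only after acting. Fix a finitely supported prior on instances, and let $A^\star$ be the best action of $\cA$ in hindsight. In round $t$, let $\bar\nu$ be the posterior law of $(c_t,d_t)$ and draw $A_t\sim\pi(\bar\nu)$. Apply \eqref{e:one-round} to the posterior law of $(c_t,d_t)$ given $A^\star=a$, and average over the posterior of $A^\star$. Because $H_\nu^2$ is at most the relative entropy, the expected regret of the round is at most $3\e+2nWI_t$. Here $I_t$ is the mutual information between $A^\star$ and the action and feedback of round $t$, given the past. The chain rule gives $\sum_tI_t\le\ln|\cA|\lesssim1$.

The Bayesian regret is therefore $\lesssim\e T+\e^{-\omega}=2T^{\omega/(1+\omega)}$ for every prior. The minimax theorem transfers this bound to the adversarial game, and comparing with $K$ instead of $\cA$ adds at most $C\e^2T$.
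\end{proof}

\paragraph{Three tools.}
The proofs of the next three lemmas are in \Cref{s:appendix}. The first reduces a search over $K$ to a few test points.

\begin{lemma}
\label{l:convex}
Let $\bar f\colon K\to[0,\infty)$ be continuous and convex, and let $\gamma>0$. There is a set $E\subset K$ of at most $C$ points such that every convex $f\colon K\to\R$ that takes a value at most $-\gamma$ satisfies $|f(e)-\bar f(e)|\ge(\bar f(e)+\gamma)/5$ for some $e\in E$.
\end{lemma}

The second splits the leftover stock $(q_i-d_i(p))_+$ into pieces according to its size. Each piece vanishes in a stockout, so censoring does not hide it.

\begin{lemma}
\label{l:pieces}
Let $J\ge0$ be an integer with $2^{-J}\ge\sqrt\e/2$. There are functions $\varphi_0,\dots,\varphi_{J+1}$ such that, for all $x\le1$,
\[
\sum_{j=0}^{J+1}\varphi_j(x)=x_+\qquad\text{and}\qquad0\le\varphi_j(x)\le2^{1-j}\,\I\{0<x\le2^{1-j}\}.
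\]
Moreover, for each $j\le J$, the cube $[0,1]^n$ has a partition into $\lesssim2^{jn}$ congruent cubes of side at most $2^{-j}$, called $j$-cubes, with the following property. On each $j$-cube, every $d_i$ that satisfies \Cref{a:smooth} varies by at most $2^{-j}$, and for every $z\in[0,1]$ the function $p\mapsto\varphi_j(z-d_i(p))$ is within $C\e^2$ of a polynomial of degree at most $\ell^2$.
\end{lemma}

The third controls a polynomial at an action through a few actions that order at least as much.

\begin{lemma}
\label{l:core}
Let $i\in[n]$ and let $E$ be a nonempty finite set of actions whose prices lie in a cube $B$. There is $E_0\subseteq E$ with $|E_0|\lesssim1$ such that, for every polynomial $f$ of degree at most $\ell^2$ and every $(p,q)\in E$,
\[
|f(p)|\lesssim\e^2\sup_B|f|+\max\bigl\{|f(p')|:(p',q')\in E_0,\ q_i'\ge q_i\bigr\}.
\]
\end{lemma}

\paragraph{Near-optimal orders rarely match the demand.}
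The following lemma is the only place where \Cref{a:concave} is used. Among near-optimal actions, prices and sales must move in the same direction, since otherwise the midpoint of two such actions would beat the optimum. If the order of a product tracks a demand function, however, its sales fall as its own price rises. This conflict removes one dimension.

\begin{lemma}
\label{l:transversal}
Under \Cref{a:smooth,a:concave}, fix $\bar\nu$, a product $i$, a radius $r>0$, and the $i$-th component $\theta$ of a demand function in the support of $\bar\nu$. Let $Z$ be the set of $(p,s)\in[0,1]^n\times[0,1]^n$ for which some $q\in[0,1]^n$ satisfies
\[
s\le\bar S(p,q),\qquad \ip ps-\ip{\bar c}{q}\ge G^\star-r^2,\qquad s_i\ge\bar S_i(p,q)-r,\qquad|q_i-\theta(p)|\le r .
\]
Then $Z$ can be covered by $C(1+r^{1-n})$ sets of diameter at most $Cr$.
\end{lemma}

\begin{proof}
Take two points of $Z$, with their quantities, and denote their differences by $\Delta p$ and $\Delta s$. Each component of $\bar S$ is concave on $K$. At the midpoint of the two actions, the expected sales are thus at least the average of the two vectors $s$, and the expected profit is at least $G^\star-r^2-\frac14\ip{\Delta p}{\Delta s}$. This cannot exceed $G^\star$, so
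\begin{equation}
\label{e:monotone}
\ip{\Delta p}{\Delta s}\ge-4r^2 .
\end{equation}
The function $g(p)\coloneqq\E_{\bar\nu}[\min\{\theta(p),d_i(p)\}]$ is Lipschitz with constant $M'\coloneqq M\sqrt n$ and decreases in $p_i$ at rate at least $\kappa$. On $Z$ we have $|s_i-g(p)|\le2r$. With $x\coloneqq|\Delta p_i|$ and $y\coloneqq|\Delta p_{-i}|$, it follows that
\[
\Delta p_i\,\Delta s_i\le-\kappa x^2+M'xy+4rx .
\]
Let $b\coloneqq M'^2/\kappa$. The vector $s_{-i}+bp_{-i}$ lies in $[0,1+b]^{n-1}$, so we can partition $Z$ into $C(1+r^{1-n})$ classes on each of which it varies by at most $r$. For two points in one class, $\ip{\Delta p_{-i}}{\Delta s_{-i}}\le-by^2+ry$. Combining these bounds with \eqref{e:monotone} and $M'xy\le(\kappa x^2+by^2)/2$ yields
\[
\tfrac12(\kappa x^2+by^2)\le4r^2+4rx+ry .
\]
Thus $x,y\le Cr$. Finally, $|\Delta s_{-i}|\le by+r$ and $|\Delta s_i|\le M'|\Delta p|+4r$, so every class has diameter at most $Cr$.
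\end{proof}

\begin{proof}[Proof of \Cref{p:plan}]
We select test points, build a plan that certifies the expected sales at each of them, and then bound its cost.

\medskip\noindent\textbf{Test points.}
By \Cref{a:smooth}, the Hessian of each $d_i$ has norm at most $\Lambda\coloneqq4nM^2$. Let $L\coloneqq2n\Lambda$. For $u\in[0,L+1]^n$ and an action $(p,q)$, put $s\coloneqq\min\{S^\nu(p,q),u\}$ coordinatewise and define
\begin{align}
F_u^\nu(p,q)&\coloneqq\ip ps-\ip{c^\nu}q-\frac{|s+Lp-u|^2}{2L}\label{e:F1}\\
&\phantom{:}=\ip up-\frac L2|p|^2-\ip{c^\nu}q-\sum_{i=1}^n\frac{(u_i-S_i^\nu(p,q))_+^2}{2L}.\label{e:F2}
\end{align}
From \eqref{e:F1} we get $F_u^\nu\le G^\nu$. Dropping the positive parts in \eqref{e:F2} gives $F_u^\nu\ge G^\nu-|S^\nu+Lp-u|^2/(2L)$.

The function $F_u^\nu$ is concave. Indeed, $S_i^\nu-\Lambda|p|^2/2$ is an average of minima of concave functions, and $x\mapsto-(u_i-x)_+^2/(2L)$ is concave, nondecreasing, and $2$-Lipschitz on $[0,1]$. So each of the last $n$ terms of \eqref{e:F2} violates midpoint concavity by at most $\Lambda|\Delta p|^2/4$. The term $-L|p|^2/2$ gains $L|\Delta p|^2/8$, which compensates for all of them.

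Let $U$ be a uniform grid with mesh $\Theta(\sqrt\gamma)$ in $[0,L+1]^n$ that comes within $\sqrt\gamma$ of every point of this cube. If $\max_KG^\nu\ge G^\star+\gamma$, the lower bound on $F_u^\nu$ shows that $\max_KF_u^\nu\ge G^\star+\gamma/2$ for some $u\in U$. For each $u\in U$, apply \Cref{l:convex} with parameter $\gamma/2$ to
\[
\bar f_u\coloneqq G^\star-F_u^{\bar\nu}\ge\gap,
\]
and round the resulting points $e$ to $\cA$. We call the pairs $(u,e)$ \emph{tests}. The \emph{level} of a test is the number $\Gamma\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $\Gamma\le\bar f_u(e)+\gamma<2\Gamma$. Levels are at most $C$, so there are $\cO(\ell)$ of them. Rounding changes each function by at most $C\e^2$, while $\gamma\ge\e$. Hence every $\nu$ with $\max_KG^\nu\ge G^\star+\gamma$ has a test $(u,e)$, of some level $\Gamma$, with
\begin{equation}
\label{e:witness}
|F_u^\nu(e)-F_u^{\bar\nu}(e)|\ge\Gamma/11 .
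\end{equation}

\medskip\noindent\textbf{The plan.}
Choose $J$ with $\sqrt\gamma/2<2^{-J}\le\sqrt\gamma$. For $i\in[n]$ and $0\le j\le J+1$, define
\[
D_{ij}(p,z)\coloneqq(\E_\nu-\E_{\bar\nu})\bigl[\varphi_j(z-d_i(p))\bigr],
\qquad
\alpha_{ij}(p,q)\coloneqq\Pb_{\bar\nu}\bigl(|q_i-d_i(p)|\le3\cdot2^{-j}\bigr).
\]
Then $\bar S_i(p,q)-S_i^\nu(p,q)=\sum_jD_{ij}(p,q_i)$. For each triple $(\Gamma,i,j)$ we form \emph{groups} of tests of level $\Gamma$, each with a \emph{core} of actions.
\begin{itemize}
\item If $j\le J$, a group consists of all tests of level $\Gamma$ whose price lies in a given $j$-cube. Empty groups are discarded, and the core is given by \Cref{l:core}.
\item If $j=J+1$, each test $(u,e)$ of level $\Gamma$ with $\bar S_i(e)\le u_i+\sqrt\gamma$ is a group, with core $\{e\}$.
\end{itemize}
Each triple has $\lesssim2^{jn}$ groups. Let $\alpha_g$ be the largest value of $\alpha_{ij}$ in the group $g$. For a number $Q\ge1$ chosen below, each group adds mass
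\[
N_g\coloneqq Q\Bigl(\frac{4^{-j}\alpha_g}{\Gamma^2}+\frac{2^{-j}}{\Gamma}\Bigr)
\]
to every action of its core. We also add mass $Q/\gamma^2$ to $a_0$. This defines $\mu_\gamma$, which does not depend on $\nu$.

\medskip\noindent\textbf{Detection.}
Suppose that $\sum_a\mu_\gamma(a)H_\nu(a)^2<1$. Consider a test with action $e=(p,q)$ in a group $g$, and a core action $e'=(p',q')$ with $q_i'\ge q_i$. Since $\varphi_j$ vanishes on $(-\infty,0]$, the quantity
\[
\varphi_j\bigl(q_i-d_i(p')\bigr)=\varphi_j\bigl(q_i-\min\{q_i',d_i(p')\}\bigr)
\]
is a function of the feedback at $e'$. It is at most $2^{1-j}$, and it vanishes unless $|q_i-d_i(p)|\le3\cdot2^{-j}$. From \eqref{e:hellinger} and $H_\nu(e')^2<1/N_g$ we get
\[
|D_{ij}(p',q_i)|\le2^{1-j}\bigl(2\sqrt{\alpha_g}\,H_\nu(e')+H_\nu(e')^2\bigr)\le6\Gamma/\sqrt Q .
\]
For $j\le J$, \Cref{l:pieces} shows that the bounded function $D_{ij}(\cdot,q_i)$ is within $C\e^2$ of a polynomial of degree at most $\ell^2$ on the $j$-cube. \Cref{l:core} then gives
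\begin{equation}
\label{e:piece}
|D_{ij}(p,q_i)|\lesssim\e^2+\Gamma/\sqrt Q .
\end{equation}
For $j=J+1$ the same bound holds because $e'=e$.

Now take any test $(u,e)$, of level $\Gamma$, and any product $i$. If $\bar S_i(e)\le u_i+\sqrt\gamma$, then \eqref{e:piece} holds for every $j$. Otherwise it holds for $j\le J$, and $|D_{i,J+1}|\le\sqrt\gamma$ gives
\[
\bigl|\min\{S_i^\nu(e),u_i\}-\min\{\bar S_i(e),u_i\}\bigr|\le\bigl(\bar S_i(e)-\sqrt\gamma-S_i^\nu(e)\bigr)_+\le\sum_{j\le J}|D_{ij}(p,q_i)| .
\]
In both cases the left-hand side is $\lesssim\e^2+\Gamma/\sqrt Q$. Also, \eqref{e:hellinger} at $a_0$ gives $|c_i^\nu-\bar c_i|\le3\gamma/\sqrt Q$. By \eqref{e:F2},
\[
|F_u^\nu(e)-F_u^{\bar\nu}(e)|\lesssim\e^2+\Gamma/\sqrt Q,
\]
with a hidden factor that does not depend on $Q$. Since $\Gamma\ge\e$ and $\e$ is small, we can fix $Q\lesssim1$ so that \eqref{e:witness} fails for every test. This proves Item~\ref{i:detect}.

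\medskip\noindent\textbf{Cost.}
The action of a test of level $\Gamma$ satisfies $\gap(e)+\gamma\le2\Gamma$. Therefore
\begin{equation}
\label{e:cost}
\sum_a\mu_\gamma(a)\bigl(\gap(a)+\gamma\bigr)\lesssim\frac1\gamma+\sum_{\Gamma,i,j}\Bigl(2^{j(n-1)}+\frac{4^{-j}}{\Gamma}\sum_g\alpha_g\Bigr),
\end{equation}
where $g$ ranges over the groups of the triple $(\Gamma,i,j)$. There are $\lesssim1$ triples, and $1\le2^j\le4/\sqrt\gamma$. Using only $\alpha_g\le1$ and $\Gamma\ge\gamma$, the right-hand side is $\lesssim\gamma^{-1}+\gamma^{-n/2}$. This proves Item~\ref{i:cost} under \Cref{a:smooth} alone.

Under \Cref{a:concave}, we claim that each triple satisfies
\begin{equation}
\label{e:activity}
\sum_g\alpha_g\lesssim r\,2^{jn},\qquad\text{where }r\coloneqq3\cdot2^{-j}+\sqrt{2\Gamma}\le C .
\end{equation}
Select in each group a test that attains $\alpha_g$. Then $\sum_g\alpha_g$ is the expected number, under $\bar\nu$, of selected tests whose action $e=(p,q)$ has $|q_i-d_i(p)|\le3\cdot2^{-j}$. We bound this number for each fixed $\theta=d_i$, using the set $Z$ of \Cref{l:transversal}.
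\begin{itemize}
\item If $j\le J$, each such test has $(p,\bar S(e))\in Z$. The prices of these tests lie in $Cr^{1-n}$ sets of diameter $Cr$, which meet $\lesssim r^{1-n}(r2^j)^n$ of the $j$-cubes. Each cube contains at most one selected test.
\item If $j=J+1$, put $s\coloneqq\min\{\bar S(e),u\}$. We have $F_u^{\bar\nu}(e)\ge G^\star-2\Gamma$ and $\ip ps-\ip{\bar c}q\le G^\star$. So \eqref{e:F1} gives $\ip ps-\ip{\bar c}q\ge G^\star-r^2$ and $|s+Lp-u|\le Cr$. By the definition of the groups, $s_i\ge\bar S_i(e)-\sqrt\gamma$, and hence $(p,s)\in Z$. Thus $u$ lies in one of $Cr^{1-n}$ sets of diameter $Cr$. Together these contain at most $Cr^{1-n}(r2^j)^n$ points of $U$, each with at most $C$ tests.
\end{itemize}
This proves \eqref{e:activity}. Since $\Gamma\ge\gamma$ and $2^{-j}\ge\sqrt\gamma/4$, we have $r/\Gamma\le C2^{-j}/\gamma$. The last term of \eqref{e:cost} is then $\lesssim2^{j(n-3)}/\gamma$, and the whole right-hand side is $\lesssim\gamma^{-1}+\gamma^{-(n-1)/2}$.
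\end{proof}

\section{The cost of ordering in advance}
\label{s:lower}

We now prove the lower bounds. All our instances have constant costs and i.i.d.\ demand functions, and we let the retailer observe $d_t(P_t)$ uncensored. A lower bound on the expected regret for a random instance implies the same bound for some fixed instance.

\paragraph{Hiding a price with less leftover stock.}
We hide a small region of prices in which demand is slightly less variable. Independent shocks of a similar size make this region hard to detect. The construction is summarized in the next lemma and given in \Cref{s:appendix}.

\begin{lemma}
\label{l:hide}
Let $m\ge1$ and let $k$ be a sufficiently large integer. There are a set $V\subset[3/4,1]^m$ with $|V|\ge k^m/C$, disjoint balls $B_v$ centered at the points $v\in V$, and laws $\Pb_0$ and $(\Pb_v)_{v\in V}$ of a random affine function $X$ on $[0,1]^m$, with the following properties. The constants $C$ and $s>0$ depend only on $m$.
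\begin{enumerate}
\item \label{i:atom} Under every law, the coefficients of $X$ are bounded by $C$, the mean of $X(y)$ is zero for every $y$, and $X\equiv0$ with probability $3/4$.
\item \label{i:base} $\E_0[\min\{0,X(y)\}]=-A-s|y|^2$, for some $A\in[0,C]$.
\item \label{i:bump} The function $\beta_v(y)\coloneqq(\E_v-\E_0)[\min\{0,X(y)\}]$ equals $\Delta$ at $v$ and is at most $\Delta/4$ outside $B_v$, where $\Delta\ge k^{-2}/C$.
\item \label{i:kl} For every $y$, the laws of $X(y)$ satisfy $\sum_{v\in V}\KL\bigl(\Pb_0^{X(y)}\,\|\,\Pb_v^{X(y)}\bigr)\le Ck^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the lower bounds in \Cref{t:linear,t:smooth}]
We first treat the rate $\sqrt T$ and then embed \Cref{l:hide} in two ways.

\medskip\noindent\textbf{The rate $\sqrt T$.}
For $i\ge2$, take $c_i=1$ and $d_i=1-p_i$, so that these products earn at most zero. Let $c_1=1/2$ and $d_1=(2-p_1)/4+Y/2$, where $Y$ is Bernoulli with mean $1/2\pm\eta$. For every $q_1$, the profit is nondecreasing in $p_1$. At $p_1=1$, the expected profit is concave in $q_1$, with slope $\pm\eta$ on $[1/4,3/4]$. Thus $q_1\le1/2$ loses at least $\eta/4$ under one sign, and $q_1>1/2$ does so under the other. With $\eta=1/(8\sqrt T)$, Pinsker's inequality gives regret $\Omega(\sqrt T)$.

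\medskip\noindent\textbf{A reduction.}
Suppose that the feedback depends on $v$ only through $X(y)$, where $y\in[0,1]^m$ is a function of the price. Suppose also that, under $\Pb_v$, every action with $y\notin B_v$ loses $\Omega(\Delta)$ in expectation. Let $N_v$ count the rounds with $y\in B_v$, so that $\sum_vN_v\le T$. By Item~\ref{i:kl}, the chain rule, Pinsker's inequality, and Jensen's inequality,
\[
\frac1{|V|}\sum_{v\in V}\E_v[N_v]\le\frac T{|V|}+T\sqrt{\frac{CTk^{-2}}{|V|}} .
\]
This is at most $T/2$ when $k=\lceil C'T^{1/(m+2)}\rceil$ for a large constant $C'$. For some $v$, the expected regret is then $\Omega(T\Delta)=\Omega(T^{m/(m+2)})$. It remains to realize this situation with $m=n-1$ for linear demand, and with $m=n$ for smooth demand.

In both constructions, product $1$ has cost $1/4$ and demand $g+\tau X(y)$, where $g$ is a deterministic function of the price and $\tau>0$ is small in terms of $n$. By Item~\ref{i:atom}, $\Pb(X(y)>0)\le1/4$ and $\Pb(X(y)\ge0)\ge3/4$. If each unit sells for $x\in[1/2,1]$, the order $q_1=g$ therefore maximizes the concave expected profit, and it earns
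\begin{equation}
\label{e:atom}
(x-\tfrac14)\,g+\tau x\,\E\bigl[\min\{0,X(y)\}\bigr].
\end{equation}

\medskip\noindent\textbf{Linear demand.}
Let $n\ge2$, $m=n-1$, $y=(p_2,\dots,p_n)$, and $\sigma\coloneqq\tau s$. All costs equal $1/4$, and
\[
d_1(p)=\tfrac12-\sigma p_1+\tau X(y),\qquad d_i(p)=\sigma\bigl(\tfrac74-p_i+8(Y_i^2-\tfrac14)\bigr)\quad(i\ge2).
\]
Here the variables $Y_i\in[1/2,1]$ are independent of $X$ and satisfy $\Pb(Y_i>z)=1/(4z)$ for $z\in[1/2,1)$. For small $\tau$ these demands take values in $[0,1]$, and all own-price slopes equal $-\sigma$.

For $i\ge2$, the best expected profit of product $i$ at price $p_i$ is $\int_0^\infty\bigl(p_i\Pb(d_i(p)>z)-\frac14\bigr)_+\dif z$. This is zero if $p_i\le1/4$. Otherwise it equals
\[
\sigma(p_i-\tfrac14)(\tfrac74-p_i)+2\sigma(p_i-\tfrac12)_+^2 .
\]
In either case it is at most $\sigma(p_i^2+1/16)$, with equality for $p_i\ge1/2$.

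For product $1$, the price $p_1=1$ is optimal for every $y$. Indeed, for small $\tau$ the value \eqref{e:atom} increases in $p_1\in[1/2,1]$ and is close to $3/8$ at $p_1=1$, whereas $p_1<1/2$ earns at most $1/8$. The terms $\sigma p_i^2$ cancel the term $-\tau s|y|^2$ that comes from Item~\ref{i:base}. Under $\Pb_v$, the total expected profit of any action is therefore at most a constant plus $\tau\beta_v(y)$, and this bound is attained at the price $(1,v)$. By Item~\ref{i:bump}, every action with $y\notin B_v$ loses at least $3\tau\Delta/4$. The regret is $\Omega(T^{(n-1)/(n+1)})$.

\medskip\noindent\textbf{Smooth demand.}
Let $m=n$, and treat the products $i\ge2$ as in the first step. Let $\vartheta$ be the convolution of $x\mapsto\max\{x,\frac12+\frac x5\}$ with an even probability density of Gevrey order two supported on $[-1/8,1/8]$. On $[0,1]$ we have $\max\{x,1/2\}\le\vartheta(x)\le1$ and $\vartheta'\ge1/5$, and $\vartheta(x)=x$ for $x\ge3/4$. Put
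\[
y=(\vartheta(p_1),p_2,\dots,p_n),\qquad d_1(p)=\frac{\frac18+\tau y_1(A+s|y|^2)}{y_1-\frac14}+\tau X(y).
\]
For small $\tau$, this demand takes values in $[0,1]$ and its own-price slope is at most $-1/25$. As a function of $y$ it is analytic, with bounds that are uniform in $k$ and $X$. Gevrey classes are closed under composition, so \Cref{a:smooth} holds with $M$ depending only on $n$.

Since $p_1\le y_1$, \eqref{e:atom} shows that under $\Pb_v$ every action earns at most $1/8+\tau y_1\beta_v(y)$. This bound is attained at the price $v$, where it is at least $1/8+3\tau\Delta/4$. Every action with $y\notin B_v$ thus loses at least $\tau\Delta/2$, and the regret is $\Omega(T^{n/(n+2)})$.
\end{proof}

In the last two constructions, the mean demand at every price does not depend on $v$. A make-to-order firm that knows this mean has nothing to learn, so the regret in these instances is due entirely to ordering in advance.

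\appendix

\section{Deferred proofs}
\label{s:appendix}

\subsection{Proof of Lemma~\ref{l:convex}}

Subtracting $\min\bar f$ from $f$ and $\bar f$ and adding it to $\gamma$, we may assume that $\bar f(\bar x)=0$ for some $\bar x\in K$. Let $N\coloneqq2n$. The set $K_0\coloneqq\{\bar f\le\gamma/4\}$ is compact and has nonempty interior. Choose a simplex of maximal volume with vertices $v_0,\dots,v_N\in K_0$, and let $\lambda(x)\in\R^{N+1}$ denote barycentric coordinates with respect to it.

By maximality, $\|\lambda\|_\infty\le1$ on $K_0$. If $\bar f(x)\le\gamma$, then $x'\coloneqq\bar x+(x-\bar x)/4\in K_0$, and so
\begin{equation}
\label{e:seven}
\|\lambda(x)\|_\infty=\|4\lambda(x')-3\lambda(\bar x)\|_\infty\le7 .
\end{equation}
Let $E$ consist of the points of $K$ whose barycentric coordinates are multiples of $1/(2N+2)$ in $[-10,10]$. It contains the vertices. If $f(v_j)\ge\gamma/2$ for some $j$, then $f(v_j)-\bar f(v_j)\ge\gamma/4\ge(\bar f(v_j)+\gamma)/5$, and we are done.

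Otherwise, take $a$ with $f(a)\le-\gamma$ and let $t\coloneqq\min\{1/2,\,9/\|\lambda(a)\|_\infty\}$. Round each coordinate of $t\lambda(a)$ up to a multiple of $1/(2N+2)$. The rounded coordinates sum to at most $t+1/2\le1$, and we increase one of them to make the sum equal to $1$. The result is $\lambda(e)$ for a point $e=ta+\sum_jw_jv_j$ with $w_j\ge0$ and $\sum_jw_j=1-t$. Hence $e\in E$ and $f(e)\le-t\gamma+(1-t)\gamma/2$.

If $t=1/2$, then $f(e)\le-\gamma/4$. If $t<1/2$, then $\|\lambda(e)\|_\infty\ge8$, so $\bar f(e)>\gamma$ by \eqref{e:seven}, while $f(e)\le\gamma/2$. In both cases $\bar f(e)-f(e)\ge(\bar f(e)+\gamma)/4$. \qed

\subsection{Proof of Lemma~\ref{l:pieces}}

Let $\chi$ be a nondecreasing function of Gevrey order two with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. The normalized primitive of $\exp(-1/(x(1-x)))$ on $(0,1)$ is an example. Put $r_j(x)\coloneqq x\chi(2^jx)$ and
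\[
\varphi_0\coloneqq r_0,\qquad\varphi_j\coloneqq r_j-r_{j-1}\quad(1\le j\le J),\qquad\varphi_{J+1}(x)\coloneqq x_+-r_J(x).
\]
The displayed properties in the lemma follow at once.

Since $r_j(x)=2^{-j}r_0(2^jx)$, for $j\le J$ and $k\ge1$ we have $|\varphi_j^{(k)}|\le C^k2^{j(k-1)}(k!)^2$ on $\R$. Thus $\varphi_j$ is $C$-Lipschitz, and its Taylor polynomial of degree $\ell-1$ has error at most $(C\ell2^jt)^\ell$ at distance $t$ from its center.

Partition $[0,1]^n$ into cubes of side $h\coloneqq2^{-j}/(C_1\ell)$, where $C_1$ is a large integer constant. Fix a cube and a point $p_0$ in it. On this cube $d_i$ varies by at most $Mnh\le2^{-j}$. Its Taylor polynomial $\tilde d$ of degree $\ell-1$ at $p_0$ has error at most $(Mn\ell h)^\ell\le2^{-\ell}\le\e^2$. Since $\e^2\le h$ for small $\e$, we also have $|\tilde d(p)-d_i(p_0)|\le(Mn+1)h$.

Let $\tilde\varphi$ be the Taylor polynomial of degree $\ell-1$ of $\varphi_j$ at $z-d_i(p_0)$. For $C_1$ large enough,
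\[
\bigl|\varphi_j(z-d_i(p))-\tilde\varphi(z-\tilde d(p))\bigr|\le C\e^2+\bigl(C\ell2^j(Mn+1)h\bigr)^\ell\le(C+1)\e^2 .
\]
The polynomial $\tilde\varphi(z-\tilde d(p))$ has degree at most $\ell^2$. \qed

\subsection{Proof of Lemma~\ref{l:core}}

Let $\Psi(p)\in\R^N$, with $N\coloneqq(\ell^2+1)^n$, list the tensor Legendre polynomials of degree at most $\ell^2$ in each variable, orthonormal for the uniform distribution on $B$. Then $|\Psi(p)|^2\le N^2$ on $B$.

Start from the matrix $\Sigma=\e^4I$ and scan $E$ in non-increasing order of $q_i$. Whenever $\Psi(p)^\top\Sigma^{-1}\Psi(p)>1$, add the action to $E_0$ and add $\Psi(p)\Psi(p)^\top$ to $\Sigma$. Each addition at least doubles $\det\Sigma$. Bounding the determinant through the trace gives $2^{|E_0|}\le(1+|E_0|N\e^{-4})^N$, and so $|E_0|\lesssim1$.

Write $f=\ip w\Psi$, so that $|w|\le\sup_B|f|$. The claim is trivial for an action in $E_0$. For any other $(p,q)\in E$, let $\Sigma$ be the matrix at the time when it was scanned. By Cauchy--Schwarz,
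\[
f(p)^2\le w^\top\Sigma w\le\e^4|w|^2+\sum_{(p',q')\in E_0:\,q_i'\ge q_i}f(p')^2,
\]
which proves the claim. \qed

\subsection{Proof of Lemma~\ref{l:hide}}

Let $R\coloneqq1+\sqrt m$ and $N\coloneqq m+2$. Let $w$ be a smooth radial probability density supported on the unit ball of $\R^m$. Let $\psi$ be the $N$-th derivative of a smooth function supported on $[-1,1]$, chosen so that $\psi(0)>0$ and $|\psi''|\le1$. We draw $X$ as follows.
\begin{itemize}
\item With probability $3/4$, $X\equiv0$.
\item With probability $1/8$, $X$ is a constant with density proportional to $k(1+k|z|)^{-2}$ on $[-R,R]$.
\item With probability $1/8$, $X(y)=t-\ip by$, where $b$ has density $w$. Under $\Pb_0$, the intercept $t$ is independent of $b$ and uniform on $[-R,R]$. Under $\Pb_v$, its conditional density on $[-R,R]$ is $\bigl(1-\psi''(k(t-\ip bv))\bigr)/(2R)$.
\end{itemize}
The perturbation is supported inside $[-R,R]$, and $\int\psi''(z)\dif z=\int z\psi''(z)\dif z=0$. Thus $\Pb_v$ is a probability law and Item~\ref{i:atom} holds.

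Under $\Pb_0$, the second component contributes a nonpositive constant to $\E_0[\min\{0,X(y)\}]$. The third contributes $-\E[(R+\ip by)^2]/(32R)$. This proves Item~\ref{i:base} with $s=\E[b_1^2]/(32R)$.

The laws of $X(y)$ under $\Pb_v$ and $\Pb_0$ differ by the signed density
\[
\delta(z)=-\frac1{16R}\int w(b)\,\psi''\bigl(k(z+\ip b{y-v})\bigr)\dif b .
\]
Integrating twice by parts in $z$ gives
\[
\beta_v(y)=\int_{-\infty}^0z\,\delta(z)\dif z=\frac1{16Rk^2}\int w(b)\,\psi\bigl(k\ip b{y-v}\bigr)\dif b .
\]
Put $\xi\coloneqq1+k|y-v|$. Then
\[
|\delta(z)|\le C\xi^{-N}\qquad\text{and}\qquad|\beta_v(y)|\le Ck^{-2}\xi^{-N}.
\]
These bounds are immediate for $\xi\le2$. For $\xi>2$ they follow from $N$ integrations by parts in $b$, in the direction of $y-v$.

Let $\Delta\coloneqq\beta_v(v)=\psi(0)/(16Rk^2)$. For a large constant $C_2\ge1$, we have $\beta_v\le\Delta/4$ outside the ball $B_v$ of radius $C_2/k$ around $v$. Taking for $V$ a grid of mesh $3C_2/k$ in $[3/4,1]^m$ proves Item~\ref{i:bump}.

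Finally, $\delta$ is supported on $|z|\le\xi/k\le R$. On this interval, the second component alone gives $X(y)$ a density of at least $k/(64\xi^2)$ under $\Pb_v$. Bounding relative entropy by the $\chi^2$ divergence, we obtain
\[
\KL\bigl(\Pb_0^{X(y)}\,\|\,\Pb_v^{X(y)}\bigr)\le\frac{64\xi^2}k\int\delta(z)^2\dif z\le Ck^{-2}\xi^{3-2N}=Ck^{-2}\bigl(1+k|y-v|\bigr)^{-2m-1}.
\]
The points of $V$ are at least $1/k$ apart, so the sum over $v\in V$ is at most $Ck^{-2}$. This is Item~\ref{i:kl}. \qed

\end{document}
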